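# Short proofs for the convex relaxation of vertex penalizing functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** Bredies, Pock and Wirth introduced a convex regularizer that penalizes the vertices of level lines. It is defined on a bounded planar Lipschitz domain, for any metric on the unit circle that is a supremum of continuous metrics. They proved that the regularized problem has a solution if the data term is convex, lower semi-continuous, bounded below and satisfies a growth condition on the mean value. We give a shorter proof under the same assumptions. One application of the Hahn–Banach theorem writes the regularizer as a supremum of linear functionals of the image, and its basic properties can be read off this formula. We also obtain their formulas for polygons and piecewise smooth sets from a single identity: the vertex penalty of an embedded piecewise $\mathscr C^1$ curve without endpoints in the domain is the variation of its unit tangent.

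## 1 Introduction

The curvature of level lines is a classical prior for completing contours and images [11, 9], but it leads to non-convex energies. Building on the roto-translation lifting of Citti and Sarti [8], Bredies, Pock and Wirth [3] proposed a convex substitute. They represent the gradient of an image $u$ on $\Omega\subset\mathbb R^2$ by positive measures $\mu$ on $\Omega\times S^1$. A functional $T_\rho(\mu)$ charges changes of direction according to a metric $\rho$ on $S^1$, which is assumed to be a supremum of continuous metrics. The regularizer is

$$\overline R(u)=\inf\{\alpha\|\mu\|_{\mathscr M}+\beta T_\rho(\mu)\mid \mu\text{ represents }\nabla u\}. \tag{1.1}$$

We regard as the main theorem of [3] the existence and uniqueness result for problems regularized by $\overline R$ (Theorem 4.7 there), together with the properties of $\overline R$ on which it rests (Proposition 4.4 there).

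Most of the work in the original proof is caused by the infimum in (1.1). One shows that the constraint set is closed and that $T_\rho$ is lower semi-continuous, extracts a weak* limit from a diagonal sequence of almost optimal measures, and treats convexity and homogeneity separately. The comparison with the energy of the level lines uses the coarea formula, a disintegration and the equality case of Jensen's inequality.

The closest later works concern related relaxations of the elastica energy. A dual formula for such a relaxation appears in [4, Theorem 13], and Chambolle and Pock obtain it from a simpler primal model [7, Proposition 3.3]. In [7], lower semi-continuity is again proved by weak* compactness. The dual formula is then derived from a second compactness argument, for a perturbation function, followed by biconjugation.

In this paper we reverse that order. We observe that (1.1) asks for an extension of a given linear functional with the least possible (asymmetric) norm. The Hahn–Banach theorem therefore gives directly

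$$\overline R(u)=\sup_{\varphi\in\Phi}\ -\int_\Omega u\operatorname{div}\varphi\,\mathrm dx \tag{1.2}$$

with an explicit set $\Phi$ of test fields. This has the same form as the definition of the total variation, so convexity, homogeneity and lower semi-continuity are immediate. No sequence of measures is needed, and the comparison with the level lines reduces to Fubini's theorem. The final step to existence is the usual direct method, as in [3]. For the comparison, level lines must be oriented as boundaries of superlevel sets. This corrects a sign in [3] that is harmless for the two metrics used there in applications (Remark 4.5).

We also reprove the results of [3] that give $T_\rho$ its meaning: Theorem 3.6 and Propositions 3.13 and 3.16 there. Distance functions replace the Stone–Weierstraß argument, and one construction of test functions replaces three. The underlying view of total curvature as the variation of the tangent is classical [10, 12], and for the geodesic metric it is noted in [3, Remark 3.17]. Measuring a metric variation by Lipschitz test functions goes back at least to Ambrosio [1]; see [13] for its use in imaging.

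Section 2 fixes the notation. Section 3 evaluates $T_\rho$ on curves. Section 4 proves the main theorem; that proof uses only the definitions from Section 3 and can be read on its own.

## 2 Functional lifting

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $X=\Omega\times S^1$, and $\vartheta^\perp$ is the counterclockwise rotation of $\vartheta$ by $\pi/2$. We set $\inf\emptyset=\infty$ and $0\cdot\infty=0$. For $u\in L^1(\Omega)$,

$$\mathrm{TV}(u)=\sup\Big\{\int_\Omega u\operatorname{div}\varphi\,\mathrm dx\ \Big|\ \varphi\in\mathscr C_c^\infty(\Omega,\mathbb R^2),\ \|\varphi\|_\infty\le1\Big\},$$

and $\mathrm{BV}(\Omega)$ consists of those $u$ for which this is finite.

We use the following textbook facts [2, 5].

* *Riesz.* The dual of $\mathscr C_0(X)$ is the space $\mathscr M(X)$ of finite signed Radon measures, with pairing $\langle\mu,f\rangle=\int f\,\mathrm d\mu$ and norm $\|\mu\|_{\mathscr M}=|\mu|(X)$. The same holds for $S^1$.
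* *Hahn–Banach.* Let $p$ be a finite sublinear functional on a real vector space. A linear functional $\ell\le p$ on a subspace has a linear extension to the whole space that is still bounded above by $p$.
* *Poincaré.* There is $C_\Omega>0$ such that $\|u-|\Omega|^{-1}\int_\Omega u\,\mathrm dx\|_2\le C_\Omega\mathrm{TV}(u)$ for all $u\in\mathrm{BV}(\Omega)$.
* *Weak compactness.* Bounded closed convex subsets of $L^2(\Omega)$ are weakly compact.

The next definition, like Assumption 3.1 and Definitions 3.3 and 4.1, is that of [3].

**Definition 2.1.** For $u\in\mathrm{BV}(\Omega)$ with polar decomposition $\nabla u=\sigma|\nabla u|$, the *lifting* $\mu(\nabla u)\in\mathscr M(X)$ is given by

$$\langle\mu(\nabla u),f\rangle=\int_\Omega f\big(x,-\sigma(x)^\perp\big)\,\mathrm d|\nabla u|.$$

For $\varphi\in\mathscr C_c^\infty(\Omega,\mathbb R^2)$ put $(A\varphi)(x,\vartheta)=\varphi(x)\cdot\vartheta^\perp$. The set $M_\nabla$ consists of the pairs $(u,\mu)\in L^1(\Omega)\times\mathscr M(X)$ such that $\mu\ge0$ and

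$$\langle\mu,A\varphi\rangle=-\int_\Omega u\operatorname{div}\varphi\,\mathrm dx\qquad\text{for all }\varphi\in\mathscr C_c^\infty(\Omega,\mathbb R^2). \tag{2.1}$$

Note that $A$ is an injective linear map into $\mathscr C_0(X)$. Since $(-\sigma^\perp)^\perp=\sigma$, we have $(u,\mu(\nabla u))\in M_\nabla$ for every $u\in\mathrm{BV}(\Omega)$.

## 3 The vertex penalization functional

### 3.1 A norm for measures on the unit circle

The following assumption is in force for the rest of the paper. Topological notions on $S^1$ always refer to its usual topology.

**Assumption 3.1.** *The metric $\rho:S^1\times S^1\to[0,\infty[$ is the pointwise supremum of a non-empty family $(d_i)_{i\in I}$ of continuous metrics.*

The main examples are the discrete metric $\rho_0(\vartheta,\eta)=\sup_{n\ge1}\min\{1,n|\vartheta-\eta|\}$ and the geodesic metric $\rho_1$. Let

$$C_\rho=\{g\in\mathscr C(S^1)\mid g(\vartheta)-g(\eta)\le\rho(\vartheta,\eta)\text{ for all }\vartheta,\eta\},\qquad \|\nu\|_\rho=\sup_{g\in C_\rho}\langle\nu,g\rangle$$

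for $\nu\in\mathscr M(S^1)$. The set $C_\rho$ is convex and symmetric, and it contains the constants.

**Theorem 3.2** ([3, Theorem 3.6]). *The functional $\|\cdot\|_\rho$ is a weak\* lower semi-continuous norm on $\mathscr M(S^1)$, with the value $\infty$ allowed, and $\|\delta_\vartheta-\delta_\eta\|_\rho=\rho(\vartheta,\eta)$ for all $\vartheta,\eta\in S^1$.*

*Proof.* By symmetry, $\|\cdot\|_\rho$ is the supremum of the weak\* continuous semi-norms $|\langle\cdot,g\rangle|$, $g\in C_\rho$. Hence it is a weak\* lower semi-continuous semi-norm.

For $i\in I$ and a non-empty closed set $Z\subset S^1$, the distance function $d_i(\cdot,Z)$ lies in $C_\rho$. Taking $Z=\{\eta\}$ gives $\|\delta_\vartheta-\delta_\eta\|_\rho\ge\sup_i d_i(\vartheta,\eta)=\rho(\vartheta,\eta)$. The reverse inequality holds by the definition of $C_\rho$.

If $\|\nu\|_\rho=0$, then $\nu$ annihilates all multiples of elements of $C_\rho$. These include the constants and the functions $\min\{1,n\,d_i(\cdot,Z)\}$. By compactness $d_i(\cdot,Z)>0$ outside $Z$, so the latter converge boundedly to $\chi_{S^1\setminus Z}$ as $n\to\infty$. Thus $\nu$ vanishes on all open sets, and $\nu=0$. □

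### 3.2 Penalizing the variation of the tangent

**Definition 3.3.** Let $M_\rho$ be the set of all $\psi\in\mathscr C_0(X)$ with $\nabla_x\psi\in\mathscr C_0(X,\mathbb R^2)$ and $\psi(x,\cdot)\in C_\rho$ for every $x\in\Omega$. With $(D\psi)(x,\vartheta)=\nabla_x\psi(x,\vartheta)\cdot\vartheta$, put

$$T_\rho(\mu)=\sup_{\psi\in M_\rho}\langle\mu,D\psi\rangle,\qquad\mu\in\mathscr M(X).$$

The set $M_\rho$ is convex and contains $0$. In particular, $T_\rho\ge0$. We evaluate $T_\rho$ on the following class of curves.

**Definition 3.4.** Let $J$ be a finite disjoint union of circles $\mathbb R/L\mathbb Z$, of arbitrary lengths $L>0$, and bounded open intervals. A map $z:J\to\Omega$ is an *admissible curve* if

1. $z$ is a homeomorphism onto its image,
2. $z$ is $\mathscr C^1$ outside a finite set $V\subset J$, with unit tangent $\tau=z'$,
3. $\operatorname{dist}(z(s),\partial\Omega)\to0$ at both ends of each of the intervals.

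Its lifting $\mu_z$ and the $\rho$-variation of its tangent are

$$\langle\mu_z,f\rangle=\int_J f\big(z(s),\tau(s)\big)\,\mathrm ds,\qquad \operatorname{Var}_\rho(\tau)=\sup\sum_k\rho\big(\tau(a_k),\tau(b_k)\big).$$

The supremum runs over finite families of non-degenerate compact arcs $[a_k,b_k]\subset J$ with disjoint interiors and endpoints outside $V$.

If $z$ parametrizes $\partial P\cap\Omega$ with the set $P$ on its left and the complement on its right, the Gauss–Green formula gives $\sigma=\tau^\perp$ and $\mu(\nabla\chi_P)=\mu_z$. This covers the admissible polygons of [3, Definition 3.9], whose boundary in $\Omega$ is either a simple closed polygonal line or finitely many disjoint simple polygonal lines ending on $\partial\Omega$. It also covers sets bounded by a piecewise $\mathscr C^2$ Jordan curve in $\Omega$, with cusps allowed.

**Proposition 3.5.** *Every admissible curve satisfies $T_\rho(\mu_z)=\operatorname{Var}_\rho(\tau)$.*

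*Proof. Upper bound.* Let $\psi\in M_\rho$. Cut $J$ at finitely many points outside $V$, at least two on each component. Define a step function $\tilde\tau$ by $\tilde\tau=\tau(a)$ between consecutive cuts $a,b$. On each end piece of an interval, let $\tilde\tau$ be the value of $\tau$ at the adjacent cut. We integrate piece by piece and use that $\psi$ vanishes at $\partial\Omega$:

$$\int_J\nabla_x\psi(z,\tilde\tau)\cdot z'\,\mathrm ds=\sum_{[a,b]}\Big(\psi\big(z(b),\tau(a)\big)-\psi\big(z(b),\tau(b)\big)\Big)\le\operatorname{Var}_\rho(\tau).$$

Here the sum is over the arcs between consecutive cuts. As the mesh size tends to zero, $\tilde\tau\to\tau$ outside $V$. By dominated convergence the left-hand side tends to $\langle\mu_z,D\psi\rangle$.

*Lower bound.* Fix arcs $[a_k,b_k]$ as in Definition 3.4 and functions $g_k\in C_\rho$. Take $\varepsilon>0$ so small that, for each $k$, the arcs $[a_k,a_k+\varepsilon]$ and $[b_k-\varepsilon,b_k]$ are disjoint subsets of $[a_k,b_k]\setminus V$. Choose $h_k\in\mathscr C_c^1(]a_k,b_k[)$ rising monotonically from $0$ to $1$ on the first, falling monotonically to $0$ on the second, and equal to $1$ in between. Then

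$$\Psi(s,\vartheta)=\sum_k h_k(s)g_k(\vartheta)$$

satisfies $\Psi(s,\cdot)\in C_\rho$ for all $s\in J$ and does not depend on $s$ near any point of $V$.

We extend $\Psi$ from the curve to $\Omega$. Each point $z(s_0)$ has an open neighborhood $U\subset\Omega$ and a $\mathscr C^1$ map $r:U\to J$ such that

$$\Psi\big(r(z(s)),\cdot\big)=\Psi(s,\cdot)\qquad\text{whenever }z(s)\in U.$$

Indeed, since $z$ is an embedding, shrinking $U$ forces $s$ to be close to $s_0$. If $s_0\in V$, take $r\equiv s_0$. Otherwise $q(s)=z(s)\cdot\tau(s_0)$ has $q'(s_0)=1$, and we take $r(x)=q^{-1}(x\cdot\tau(s_0))$ with the local inverse of $q$.

Cover the compact set $z(\bigcup_k[a_k,b_k])$ by finitely many such neighborhoods $U_j$, with maps $r_j$. Choose non-negative $\zeta_j\in\mathscr C_c^\infty(U_j)$ whose sum is at most $1$ and equals $1$ on that set. Put

$$\psi(x,\vartheta)=\sum_j\zeta_j(x)\,\Psi\big(r_j(x),\vartheta\big).$$

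Since $C_\rho$ is convex and contains $0$, we have $\psi\in M_\rho$. Moreover, $\psi(z(s),\vartheta)=\Psi(s,\vartheta)$ for all $s$ and $\vartheta$. Differentiating in $s$ and then setting $\vartheta=\tau(s)$ gives

$$T_\rho(\mu_z)\ge\langle\mu_z,D\psi\rangle=\sum_k\int_J h_k'(s)\,g_k(\tau(s))\,\mathrm ds .$$

As $\varepsilon\to0$, the right-hand side tends to $\sum_k\big(g_k(\tau(a_k))-g_k(\tau(b_k))\big)$, because $g_k\circ\tau$ is continuous at $a_k$ and $b_k$. By Theorem 3.2, the supremum of this sum over the $g_k$ is $\sum_k\rho(\tau(a_k),\tau(b_k))$. Taking the supremum over the families of arcs finishes the proof. □

**Corollary 3.6** ([3, Propositions 3.13 and 3.16]). *Let $z$ be an admissible curve.*

1. *If $z$ is polygonal, then $T_\rho(\mu_z)=\sum_{s\in V}\rho(\tau(s-),\tau(s+))$.*
2. *Let $z$ be a piecewise $\mathscr C^2$ Jordan curve with vertex set $V$, curvature $\kappa$ and unsigned external angles $\gamma(s)=\rho_1(\tau(s-),\tau(s+))$. Then*

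$$T_{\rho_1}(\mu_z)=\int_{J\setminus V}|\kappa|\,\mathrm ds+\sum_{s\in V}\gamma(s),\qquad T_{\rho_0}(\mu_z)=\begin{cases}\#\{s\in V\mid\gamma(s)\ne0\}&\text{if }\kappa=0\text{ on }J\setminus V,\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* We compute $\operatorname{Var}_\rho(\tau)$. For a step function it is the sum of the jumps: the triangle inequality gives one bound, and short arcs around the jumps give the other. This proves the first item, and the formula for $\rho_0$ when $\kappa=0$. If $\kappa\neq0$ somewhere, then $\tau$ is injective on an arc. Dividing that arc into $n$ parts shows $\operatorname{Var}_{\rho_0}(\tau)\ge n$ for every $n$.

For $\rho_1$, note that adding or subdividing arcs does not decrease the sums. So we may use partitions of $J$ that contain the arcs $[s-\delta,s+\delta]$, $s\in V$, and let $\delta\to0$. These arcs contribute $\sum_{s\in V}\gamma(s)$ in the limit. On the remaining arcs the supremum is the length of the $\mathscr C^1$ path $\tau$, which is the integral of $|\tau'|=|\kappa|$. □

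## 4 Convex relaxation

Fix $\alpha,\beta>0$. The following functional is denoted by $\overline R^{\alpha,\beta}_\rho$ in [3].

**Definition 4.1.** For $\mu\in\mathscr M(X)$ and $u\in L^1(\Omega)$ let

$$E(\mu)=\alpha\|\mu\|_{\mathscr M}+\beta T_\rho(\mu),\qquad\overline R(u)=\inf\{E(\mu)\mid(u,\mu)\in M_\nabla\}.$$

### 4.1 Eliminating the lifted measure

The energy $E$ and the constraint $\mu\ge0$ are both encoded by the convex set

$$K=\{f\in\mathscr C_0(X)\mid f\le\alpha\}+\beta D(M_\rho),$$

in the sense that, for every $\mu\in\mathscr M(X)$,

$$\sup_{f\in K}\langle\mu,f\rangle=\begin{cases}E(\mu)&\text{if }\mu\ge0,\\ \infty&\text{otherwise.}\end{cases}\tag{4.1}$$

Indeed, the second summand of $K$ contributes $\beta T_\rho(\mu)\ge0$. The first contributes $\alpha\|\mu\|_{\mathscr M}$ if $\mu\ge0$. Otherwise there is an $f\le0$ with $\langle\mu,f\rangle>0$, and its positive multiples give $\infty$.

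The remaining constraint (2.1) prescribes $\mu$ on a subspace of $\mathscr C_0(X)$. We are thus in the setting of the Hahn–Banach theorem.

**Proposition 4.2.** *Let $\Phi=\{\varphi\in\mathscr C_c^\infty(\Omega,\mathbb R^2)\mid A\varphi\in K\}$. For every $u\in L^1(\Omega)$,*

$$\overline R(u)=\sup_{\varphi\in\Phi}\ -\int_\Omega u\operatorname{div}\varphi\,\mathrm dx. \tag{4.2}$$

*If this value is finite, the infimum in Definition 4.1 is attained.*

*Proof.* Denote the supremum by $c\in[0,\infty]$. By (2.1) and (4.1), $c\le E(\mu)$ whenever $(u,\mu)\in M_\nabla$. It remains to find, when $c<\infty$, such a $\mu$ with $E(\mu)\le c$.

The set $K$ is convex and contains the ball of radius $\alpha$ about $0$. Hence its gauge $p(f)=\inf\{\lambda>0\mid f\in\lambda K\}$ is sublinear, and $p(f)\le\|f\|_\infty/\alpha$. Define a linear functional on the range of $A$ by

$$\ell(A\varphi)=-\int_\Omega u\operatorname{div}\varphi\,\mathrm dx.$$

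If $A\varphi\in\lambda K$, then $\varphi/\lambda\in\Phi$, so $\ell(A\varphi)\le c\lambda$. Therefore $\ell\le cp$.

By the Hahn–Banach theorem, $\ell$ extends to a linear functional $\mu\le cp$ on $\mathscr C_0(X)$. Applying this bound to $\pm f$ gives $|\langle\mu,f\rangle|\le c\|f\|_\infty/\alpha$, so $\mu\in\mathscr M(X)$. Since $p\le1$ on $K$, formula (4.1) shows that $\mu\ge0$ and $E(\mu)\le c$. Finally, (2.1) holds because $\mu$ extends $\ell$. □

### 4.2 Comparing with the level set formulation

For a measurable set $P\subset\Omega$, let $e(P)=E(\mu(\nabla\chi_P))$ if $\chi_P\in\mathrm{BV}(\Omega)$, and $e(P)=\infty$ otherwise. By Definition 4.1, $\overline R(\chi_P)\le e(P)$. The unrelaxed energy of an image is

$$R(u)=\int_{\mathbb R}e(\{u>t\})\,\mathrm dt .$$

The proof below works even for the lower integral, so measurability of the integrand plays no role.

**Proposition 4.3** ([3, Proposition 4.4]). *The functional $\overline R:L^1(\Omega)\to[0,\infty]$ is convex, positively one-homogeneous and lower semi-continuous, and*

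$$\alpha\,\mathrm{TV}\le\overline R\le R.$$

*Proof.* By (4.2), $\overline R$ is a supremum of continuous linear functionals, which gives the first three properties. The set $\Phi$ contains every test field with $\|\varphi\|_\infty\le\alpha$, so $\alpha\,\mathrm{TV}\le\overline R$.

For the last inequality, write $u(x)=\int_{\mathbb R}\big(\chi_{\{u>t\}}(x)-\chi_{]-\infty,0[}(t)\big)\,\mathrm dt$. The absolute value of this integrand has integral $|u(x)|$. Since $\int_\Omega\operatorname{div}\varphi\,\mathrm dx=0$, Fubini's theorem gives, for $\varphi\in\Phi$,

$$-\int_\Omega u\operatorname{div}\varphi\,\mathrm dx=\int_{\mathbb R}\Big(-\int_\Omega\chi_{\{u>t\}}\operatorname{div}\varphi\,\mathrm dx\Big)\mathrm dt .$$

By (4.2), the bracket is at most $\overline R(\chi_{\{u>t\}})\le e(\{u>t\})$. Now take the supremum over $\varphi$. □

The last step is the familiar layer-cake argument from the theory of generalized coarea formulas; see, for example, [6].

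### 4.3 Application to imaging problems

**Theorem 4.4** ([3, Theorem 4.7]). *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $\rho$ satisfy Assumption 3.1, and let $\alpha,\beta>0$. Let $G:L^2(\Omega)\to\,]-\infty,\infty]$ be convex, lower semi-continuous and bounded below. Suppose that $G(u^n)\to\infty$ for every sequence with*

$$\Big|\int_\Omega u^n\,\mathrm dx\Big|\to\infty\qquad\text{and}\qquad\sup_n\Big\|u^n-\frac1{|\Omega|}\int_\Omega u^n\,\mathrm dx\Big\|_2<\infty .$$

*Then $F=G+\overline R$ attains its minimum over $L^2(\Omega)$. If $G$ is strictly convex and the minimum is finite, the minimizer is unique.*

*Proof.* We may assume $F\not\equiv\infty$, so that $m=\inf F$ is finite. For real $c>m$, the set $N_c=\{F\le c\}\subset L^2(\Omega)$ is non-empty, and it is closed and convex by Proposition 4.3.

On $N_c$ we have $\alpha\,\mathrm{TV}\le c-\inf G$, so the Poincaré inequality bounds $\|u-|\Omega|^{-1}\int_\Omega u\,\mathrm dx\|_2$. Since also $G\le c$ on $N_c$, the growth condition bounds $|\int_\Omega u\,\mathrm dx|$. The sets $N_c$ are therefore bounded, hence weakly compact. As they are nested, they have a common point, and this point is a minimizer.

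If $G$ is strictly convex, the midpoint of two distinct minimizers would have a value smaller than $m$. □

We close by explaining the choice of superlevel sets in the definition of $R$. It has no bearing on Theorem 4.4.

*Remark 4.5.* In [3], $R$ is written with the sets $\{u<t\}$; call that version $R^-$. The computation in Section 4.1 there uses the *outer* normal of $\{u<t\}$, and so it actually concerns $\nabla\chi_{\{u>t\}}$ for almost every $t$. Passing to complements reflects the lifting by $\vartheta\mapsto-\vartheta$. The substitution $\psi(x,\vartheta)\mapsto-\psi(x,-\vartheta)$ then shows that $R^-=R$ whenever $\rho(-\vartheta,-\eta)=\rho(\vartheta,\eta)$ for all $\vartheta,\eta$. This includes $\rho_0$ and $\rho_1$.

For general metrics, the inequality $\overline R\le R^-$ is false. Let $P\Subset\Omega$ be a triangle with perimeter $L$ and successive edge directions $\vartheta_1,\vartheta_2,\vartheta_3$. Choose a smooth $g$ on $S^1$ that equals $1$ at $\vartheta_1$ and vanishes at the other five points $\pm\vartheta_i$. Put

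$$\rho(\vartheta,\eta)=|g(\vartheta)-g(\eta)|+\varepsilon|\vartheta-\eta|,\qquad\varepsilon>0.$$

Corollary 3.6, applied to the reversed boundary, gives $R^-(\chi_P)=e(\Omega\setminus P)\le\alpha L+6\beta\varepsilon$.

Let $\zeta\in\mathscr C_c^\infty(\Omega,[0,1])$ equal $1$ at the vertex between the first two edges and $0$ at the other vertices. Then $\zeta g\in M_\rho$, and $f=D(\zeta g)$ satisfies $\langle\mu(\nabla\chi_P),f\rangle=g(\vartheta_1)-g(\vartheta_2)=1$. Extend the tangent of $\partial P$ to a Borel unit field $\tau$ on $\Omega$. If $(\chi_P,\mu)\in M_\nabla$, then by (2.1) the projection of the vector measure $\vartheta\mu$ to $\Omega$ is $\tau|\nabla\chi_P|$. Hence

$$\int_X|\vartheta-\tau|^2\,\mathrm d\mu=2(\|\mu\|_{\mathscr M}-L),\qquad\int_X f(x,\tau)\,\tau\cdot\vartheta\,\mathrm d\mu=1.$$

Also $|f(x,\vartheta)-f(x,\tau)\,\tau\cdot\vartheta|\le C|\vartheta-\tau|$, with $C$ independent of $\varepsilon$. The Cauchy–Schwarz inequality yields

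$$T_\rho(\mu)\ge\langle\mu,f\rangle\ge1-C\sqrt{2\|\mu\|_{\mathscr M}(\|\mu\|_{\mathscr M}-L)}.$$

So $\|\mu\|_{\mathscr M}\ge L$, and either $T_\rho(\mu)\ge\frac12$ or $\|\mu\|_{\mathscr M}-L$ exceeds a fixed positive number. Thus $\overline R(\chi_P)\ge\alpha L+\delta$ with $\delta>0$ independent of $\varepsilon$, and $\overline R(\chi_P)>R^-(\chi_P)$ for small $\varepsilon$.

## 5 Conclusions

The analysis of the regularizer of [3] reduces to two identities. Formula (4.2) removes the lifted measure, after which existence of minimizers follows exactly as for the total variation. Its proof uses only that $D(M_\rho)$ is a convex subset of $\mathscr C_0(X)$ containing $0$, so it applies to any penalty defined by such a set of test functions. Proposition 3.5 identifies $T_\rho$ on admissible curves with the $\rho$-variation of the tangent, which contains the vertex count and the total absolute curvature as special cases. We have not addressed when the relaxation is tight, that is, when $\overline R(u)=R(u)$; for $\mathscr C^2$ sets in a related model, see [7, Theorem 1].
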